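\documentclass[12pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\HH}{\mathbb H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cG}{\mathcal G}
\newcommand{\cB}{\mathcal B}
\newcommand{\vx}{\mathbf 0}
\DeclareMathOperator{\osc}{osc}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}

\begin{document}
\title[Spider diffusions with continuous coefficients]{Non-uniqueness for spider diffusions with continuous coefficients and the critical logarithmic exponents for the linear Kirchhoff condition}
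\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how far the Lipschitz assumption in the theory of stochastic scattering control can be weakened. We consider a uniformly elliptic spider diffusion with a positive spinning measure, without drift, without control, and with coefficients independent of the local time. Suppose that the diffusion coefficients $\sigma_i(t,x)$ have modulus of continuity $|\log r|^{-a}$ and that the spinning measure $\cS(t)$ has modulus $|\log r|^{-b}$, where $a,b>0$. When $a+b<1/2$, we construct such coefficients, arbitrarily close to constants, for which both uniqueness in law and the comparison theorem for viscosity solutions fail. The Stroock--Varadhan theorem is therefore false on a star-shaped network, even with two rays. When $a+b>1/2$, we prove uniqueness in law, and we deduce comparison from Ohavi's results for Lipschitz data. For a common modulus the critical exponent is $1/4$. The case $a+b=1/2$ is left open.
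\end{abstract}
\maketitle

{\small\noindent\textbf{Key words:} spider diffusion, martingale problem, Kirchhoff condition, comparison principle, skew diffusion, scattering control.\\
\textbf{MSC2020 subject classifications:} 60J60, 60J55, 35R02, 35D40, 49L25.}

\section{Introduction}

\subsection{General Introduction}
In \cite{O}, Ohavi studies a Walsh spider diffusion whose controller acts on the spinning measure, that is, on the probabilities with which the rays are chosen at the vertex. He proves a dynamic programming principle and a comparison theorem for the associated Hamilton--Jacobi--Bellman (HJB) system, and he identifies the value function as the only viscosity solution. There are three assumptions: $(\mathbf A)$ the spinning measure is bounded below, $(\mathbf E)$ the diffusion is elliptic, and $(\mathbf R)$ the coefficients are Lipschitz. Martinez and Ohavi \cite{MO} proved uniqueness in law for the uncontrolled process under the same assumptions.

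In Euclidean space, a bounded continuous elliptic coefficient determines a unique diffusion \cite{SV}. Since a network is one dimensional, one may expect that $(\mathbf R)$ can be replaced by continuity. We show that it cannot, even for the simplest instance of the system of \cite{O}:
\begin{equation}\label{eq:sys}
\begin{cases}
\partial_tu_i+\frac12\sigma_i^2(t,x)\,\partial_x^2u_i=0&\text{on each ray},\\
\partial_lu(t,0,l)+\sum_{i=1}^I\cS_i(t)\,\partial_xu_i(t,0,l)=0&\text{at the vertex},\\
u(T,\cdot)=g,\qquad u_i(t,0,l)=u_j(t,0,l).
\end{cases}
\end{equation}
Our question is then: \textbf{which moduli of continuity of $\sigma$ and $\cS$ make \eqref{eq:sys} and its martingale problem well posed?}

The answer involves the product of the two moduli. If they are $|\log r|^{-a}$ and $|\log r|^{-b}$ with $a,b>0$, then under $(\mathbf A)$ and $(\mathbf E)$ uniqueness can fail for $a+b<1/2$ (Theorem \ref{th:ex}) and always holds for $a+b>1/2$ (Theorem \ref{th:un} and Corollary \ref{cor}). With two rays, the example is a scalar equation
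\begin{equation}\label{eq:skew}
dY(t)=\sigma(t,Y(t))\,dW(t)+\beta(t)\,dL^0_t(Y),\qquad Y(0)=0,
\end{equation}
with two solutions that have different laws. Here $L^0$ is the symmetric local time, $\sigma$ and $\beta$ are uniformly continuous, and $\sigma-1$ and $\beta$ are as small as we wish. Neither coefficient can cause this alone. If $\sigma\equiv1$, uniqueness holds for Borel $\beta$ \cite{We,EM1}. If $\beta\in(-1,1)$ is constant, a piecewise linear change of scale removes the local time, and \cite[Exercise 7.3.3]{SV} applies.

The mechanism is a resonance. Let $\sigma_1$ oscillate in time with amplitude $\epsilon$ in a thin layer near the vertex, and let $\cS$ oscillate at the same frequency with amplitude $\lambda$. This allows us to reduce the distance between two spinning measures by a relative amount $\epsilon\lambda$, while hardly changing the two processes at larger scales. The oscillations of $\cS$ can be confined to an interval of length $O(\omega)$ if $\lambda\approx\epsilon\omega^2$. About $(\epsilon\omega)^{-2}$ scales then halve the distance, which explains the exponent $1/2$. The uniqueness proof shows that no other mechanism does substantially better. It bounds the resonance by a product of two square functions.

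\subsection{Review of literature}
Spider diffusions go back to Walsh \cite{Wa}. See \cite{FS} for time-homogeneous coefficients. The closest earlier uniqueness results known to us are \cite{MO}, for Lipschitz coefficients depending on time and local time, and the work of \'Etor\'e and Martinez \cite{EM2} on equations of type \eqref{eq:skew} with regular skewness. Frikha and Li \cite{FL} treat diffusion coefficients that depend on the local time in a H\"older way. Comparison theorems for stationary second order Kirchhoff problems are proved in \cite{BLT,O2}. Our example relies on the time variable and does not concern them. For the related parabolic oblique derivative problem, the $L^p$ theory of \cite{KN} also requires regularity of the boundary coefficient.

Nadirashvili \cite{Na} and Safonov \cite{Sa} showed that uniqueness fails for uniformly elliptic operators in dimension at least three, with coefficients that are necessarily discontinuous. Like them, we produce two smooth approximations with different limits. Oscillating layers that accumulate at a boundary come from the construction of singular harmonic measures by Modica and Mortola \cite{MM}. For singular parabolic measures with continuous coefficients, see Fabes and Kenig \cite{FK}. Choosing the solution first and the coefficient afterwards, one scale at a time, is customary in convex integration; \cite{LST} is a recent laminate-type construction for nondivergence equations. Our use of square functions is inspired by the square Dini and Carleson conditions of \cite{FJK,FKP}. We know of no earlier example of non-uniqueness for a Kirchhoff problem with continuous elliptic coefficients and a continuous positive spinning measure.

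\subsection{Organization of the paper}
Section \ref{s2} states the results and Section \ref{s3} collects basic estimates. Section \ref{s4} contains the example. Section \ref{s5} proves uniqueness and comparison. Section \ref{s6} discusses the meaning for scattering control and the cases left open.

\section{Formulation of the problem and main results}\label{s2}

\subsection{Notations and definitions}
Let $I\ge2$ and $[I]=\{1,\dots,I\}$. The network $\cN=\{\vx\}\cup((0,\infty)\times[I])$ carries its geodesic distance $d^{\cN}$. The restriction of a function $f$ to the $i$th ray is written $f_i$. For $x>0$ we set
\[
K_x(\tau)=\frac{x}{\sqrt{2\pi\tau^3}}\,e^{-x^2/(2\tau)}\,\mathbf 1_{\tau>0}.
\]
This is a probability density in $\tau$, and $K_x*K_y=K_{x+y}$. If $p^D_\tau(y,y')$ is the transition density of Brownian motion killed at $0$, then $\partial_yp^D_\tau(0,y')=2K_{y'}(\tau)$.

A \emph{datum} $(\sigma,\cS)$ consists of uniformly continuous functions $\sigma_i$ on $\R\times[0,\infty)$ and $\cS_i$ on $\R$, with $\sum_i\cS_i=1$, such that
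\[
(\mathbf A)\quad \cS_i\ge\underline\zeta>0,\qquad\qquad(\mathbf E)\quad0<\underline\sigma\le\sigma_i\le\overline\sigma .
\]
It is \emph{smooth} if these functions are $C^\infty$ and Lipschitz. In place of $(\mathbf R)$ we use the following condition.

\medskip\noindent\textbf{Assumption $(\mathbf L_{a,b})$.} There is $C$ such that, whenever $r\le1/2$, $|t-t'|\le r^2$ and $|x-x'|\le r$,
\[
|\sigma_i(t,x)-\sigma_i(t',x')|\le C|\log r|^{-a},\qquad|\cS_i(t)-\cS_i(t')|\le C|\log r|^{-b}.
\]

\subsection{Martingale problem and viscosity solutions}
Set
\[
\cL f=\partial_tf_i+\tfrac12\sigma_i^2\partial_x^2f_i\quad\text{on ray }i,\qquad\cK f(t)=\sum_i\cS_i(t)\,\partial_xf_i(t,0).
\]

\begin{Definition}
For $(t,z)\in\R\times\cN$, let $\cA(t,z)$ be the set of laws of continuous processes $(X,l)$, where $X=(x,i)$, with the following properties. Up to time $t$ we have $X=z$ and $l=0$. The process $l$ is nondecreasing and grows only when $x=0$. For every $f$ that is continuous at $\vx$ and of class $C^{1,2}_b$ on each ray,
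\begin{equation}\label{eq:mp}
f(s,X(s))-\int_t^s\cL f(u,X(u))\,du-\int_t^s\cK f(u)\,dl(u),\qquad s\ge t,
\end{equation}
is a martingale. The label $i$ at the vertex is fixed arbitrarily.
\end{Definition}

These are the admissible rules of \cite{O} when the control sets are singletons. For a smooth datum, $\cA(t,z)$ has exactly one element \cite[Theorem 3.1]{MO}.

Viscosity solutions are understood as in \cite[Definition 2.3]{O}. A test function $\phi(t,z,l)$ is continuous, is $C_b^{1,2}$ in $(t,x)$ on each ray, and has a trace at $\vx$ that is $C^1$ in $l$. A bounded continuous $u$ is a subsolution of \eqref{eq:sys} if, at each local maximum of $u-\phi$ with $0<t<T$ and $l>0$, we have $\cL\phi\ge0$ when $x>0$, and $\partial_l\phi+\cK\phi\ge0$ when $x=0$. It is a supersolution if $-u$ is a subsolution.

\subsection{Main results}

\begin{Theorem}\label{th:ex}\textbf{Non-uniqueness.}
Let $I\ge2$, $T>0$, and $a,b>0$ with $a+b<1/2$. There are a datum $(\sigma,\cS)$ satisfying $(\mathbf L_{a,b})$ and a bounded Lipschitz function $g$ on $\cN$ such that:
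\begin{enumerate}
\item[(i)] $\cA(0,\vx)$ contains two laws that give different values to $\E\,g(X(T))$;
\item[(ii)] system \eqref{eq:sys} has two different bounded continuous viscosity solutions, both independent of $l$;
\item[(iii)] there are smooth data $(\sigma^{(n)},\cS^{\pm,(n)})$, converging uniformly to $(\sigma,\cS)$, with Lipschitz constants at most $\Lambda_n\to\infty$ and
\[
\|\cS^{+,(n)}-\cS^{-,(n)}\|_\infty\le C(\log\Lambda_n)^{-b},
\]
for which the two values of $\E\,g(X(T))$, starting from $(0,\vx)$, differ by at least a fixed positive constant.
\end{enumerate}
Moreover $\sigma_i\equiv1$ for $i\ge2$, $\sigma_1$ is $C^\infty$ for $x>0$, and $\sigma_1(t,0)=1$. The norms $\|\sigma_1-1\|_\infty$ and $\|\cS_i-1/I\|_\infty$ can be made arbitrarily small.
\end{Theorem}

For $I=2$, identify $\cN$ with $\R$ and set $\beta=\cS_1-\cS_2$. This gives the claim about \eqref{eq:skew}.

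\begin{Theorem}\label{th:un}\textbf{Uniqueness in law.}
Let $I\ge2$ and $a,b>0$ with $a+b>1/2$. For every datum satisfying $(\mathbf L_{a,b})$ and every $(t,z)$, the set $\cA(t,z)$ has exactly one element.
\end{Theorem}

\begin{Corollary}\label{cor}\textbf{Comparison.}
Under the assumptions of Theorem \ref{th:un}, let $\underline u$ be a bounded continuous subsolution and $\overline u$ a bounded continuous supersolution of \eqref{eq:sys}. If $\underline u\le\overline u$ at time $T$, then $\underline u\le\overline u$ everywhere.
\end{Corollary}

The corollary uses the comparison and characterization theorems of \cite{O}. The two theorems do not.

\section{Path estimates and limits of smooth problems}\label{s3}

\subsection{Some estimates on the paths}
Let $\P\in\cA(t,z)$. Put $x^j=x\mathbf 1_{i=j}$ and $H_r=\inf\{s\ge t:x(s)\ge r\}$. Apply \eqref{eq:mp}, after truncation, to $x^j$, $x$ and the square of $x$. We find that $x^j-\int\cS_j\,dl$ and $x-l$ are martingales, the latter with bracket $\int\sigma_{i}^2\,du$. By Skorokhod's lemma, $x$ is a reflected Brownian motion run with a clock whose speed lies in $[\underline\sigma^2,\overline\sigma^2]$. Hence $X$ spends no time at $\vx$, and for $F\ge0$,
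\begin{gather}
\E\big[l(t+r^2)+d^{\cN}(X(t+r^2),z)\big]\le Cr,\qquad\E[H_r-t]\le Cr^2,\label{eq:est1}\\
\E\,x(t+T)\ge\underline\sigma\sqrt{2T/\pi},\qquad\E\int_t^{t+T}F(x(u))\,du\le C\sqrt T\int_0^\infty F(y)\,dy.\label{eq:est2}
\end{gather}
The last bound is the occupation time formula. The constants depend only on $\underline\sigma,\overline\sigma$.

On an enlarged space, $x$ is the absolute value of a continuous martingale with the same bracket \cite{Pr}. Krylov's estimate \cite[Chapter 2]{Kr} therefore gives
\begin{equation}\label{eq:kry}
\E\int_t^{t+T}|F(u,x(u))|\,du\le C_T\|F\|_{L^2}.
\end{equation}
By mollification, \eqref{eq:mp} is thus a local martingale whenever $f$ has a smooth trace at $\vx$ and is locally $W^{1,2}_4$ on each closed ray.

We also use the usual \emph{stability property}. If data converge uniformly and the starting points converge, the corresponding laws are tight, and every limit point solves the limit problem. Indeed, tightness follows from the description of $x$ above. The functional \eqref{eq:mp} is continuous at every path that spends no time at $\vx$, and \eqref{eq:est2} shows that limit laws are carried by such paths (compare \cite[Section 5]{MO}). The same argument applies to controlled coefficients that converge uniformly to a datum.

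In particular, $\cA(t,z)$ is nonempty and compact, and it depends upper semicontinuously on $(t,z)$. The general arguments of \cite[Sections 6.1, 6.2, 6.6 and 12.1]{SV} therefore apply. They give stability under conditioning and concatenation, the reduction of uniqueness to one-time marginals, localization, and Borel selections.

\subsection{Limits of smooth problems}

\begin{Lemma}\label{lem:lim}
Let smooth data $(\sigma^n,\cS^n)$ converge uniformly to a datum $(\sigma,\cS)$. Let $g$ be bounded and Lipschitz on $\cN$, and set $v^n(t,z)=\E^n_{t,z}\,g(X(T))$. A subsequence of $(v^n)$ converges locally uniformly on $(-\infty,T]\times\cN$. Its limit $v$ is a viscosity solution of \eqref{eq:sys}. For each $(t,z)$, there is $\P\in\cA(t,z)$ under which $v(s,X(s))$ is a martingale on $[t,T]$.
\end{Lemma}

\begin{proof}
We may use common constants in $(\mathbf A)$ and $(\mathbf E)$. By uniqueness and stability, $v^n$ is continuous and $v^n(s,X(s))$ is a martingale. So $v^n$ is a classical solution on the open rays.

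\textbf{Step 1: equicontinuity.} Let $Q_r=[t_0,t_0+Ar^2]\times\{x\le r\}$, with $t_0+16Ar^2\le T$. Start from $(t,z)\in Q_r$. Then
\[
2r\,\P(i(H_{2r})=1)=\E\,x^1(H_{2r})\ge\underline\zeta\,\E\,l(H_{2r})\ge\underline\zeta r.
\]
Fix $A$ large. By \eqref{eq:est1}, with probability at least $\underline\zeta/4$ we have both $i(H_{2r})=1$ and $H_{2r}\le t_0+2Ar^2$.

Let $w$ be either $\sup_{Q_{4r}}v^n-v^n$ or $v^n-\inf_{Q_{4r}}v^n$. Optional stopping and the Harnack inequality \cite{KS} on the first ray give $w(t,z)\ge c\,w_1(t_0+3Ar^2,2r)$, with $c>0$ independent of $n$ and $r$. Adding the two inequalities, we get $\osc_{Q_r}v^n\le(1-c)\osc_{Q_{4r}}v^n$. Together with the interior H\"older estimate \cite{KS} and the bound $|v^n(t,\cdot)-g|\le C\sqrt{T-t}$, this proves equicontinuity. The martingale property passes to the limit by stability.

\textbf{Step 2: viscosity inequalities.} On the open rays they follow from It\^o's formula. Suppose that $v-\phi$ has a local maximum at $(t,\vx,l)$. Since $v$ does not depend on $l$, we have $\partial_l\phi=0$ there. With $c_i=\partial_x\phi_i(t,0,l)$, we have locally, for $s\ge t$,
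\[
v_i(s,x)-v(t,\vx)\le c_ix+C(s-t)+Cx^2.
\]
Stop the martingale $v(s,X(s))$ at $\nu=H_r\wedge(t+r)$. As $r\to0$,
\[
0\le\Big(\sum_i\cS_i(t)c_i+o(1)\Big)\E\,l(\nu)+Cr^2,\qquad\E\,l(\nu)=\E\,x(\nu)\ge r(1-Cr).
\]
Hence $\sum_i\cS_i(t)c_i\ge0$. The same argument applies to $-v$.
\end{proof}

\section{Construction of two spider diffusions with the same coefficients}\label{s4}

\subsection{An exact boundary layer}
The function $U^0(\theta,y)=e^{-y}\cos(\theta+y)$ solves $\partial_\theta U^0+\frac12\partial_y^2U^0=0$. Its slope at $y=0$ is $\xi(\theta)=-\cos\theta-\sin\theta$, which has mean zero. A small change of the coefficient adds a positive term to this slope. Below, periodic means $2\pi$-periodic in $\theta$.

\begin{Lemma}\label{lem:cell}
There is a smooth periodic function $V$ on $\R\times[0,\infty)$, which is $O(e^{-y})$ together with each of its derivatives, such that
\[
V(\theta,0)=0,\qquad\kappa(\theta):=\partial_yV(\theta,0)\ge1,
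\]
and the following holds. For small $\epsilon>0$, the function $U^\epsilon=U^0+\epsilon V$ solves
\begin{equation}\label{eq:cell}
\partial_\theta U^\epsilon+\tfrac12(1+\alpha^\epsilon)\,\partial_y^2U^\epsilon=0,
\end{equation}
where $\alpha^\epsilon$ is smooth, periodic, supported in $\{1/C\le y\le C\}$, and $\|\alpha^\epsilon\|_{C^1}\le C\epsilon$.
\end{Lemma}

\begin{proof}
Let $\varphi$ be smooth, periodic and compactly supported in $y>0$. The bounded periodic solution of $\partial_\theta V+\frac12\partial_y^2V=-\varphi$ with $V(\theta,0)=0$ is
\[
V(\theta,y)=\int_0^\infty\!\!\int_0^\infty p^D_\tau(y,y')\,\varphi(\theta+\tau,y')\,dy'\,d\tau .
\]
Thus $\kappa(\theta)=2\iint K_y(\tau)\varphi(\theta+\tau,y)\,dy\,d\tau$. Beyond the support of $\varphi$, the Fourier mode $n\ne0$ of $V$ decays like $e^{-\sqrt{|n|}\,y}$. The zero mode is there equal to the constant $\frac1\pi\int_0^{2\pi}\!\int_0^\infty y\varphi\,dy\,d\theta$.

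Take such a function $\varphi_0\ge0$, not identically zero and supported in $\{\sin(\theta+y)>0\}$. Put
\[
\varphi(\theta,y)=\varphi_0(\theta,y)-c_j\varphi_0(\theta,y-2\pi j),
\]
with $c_j$ chosen so that the constant above vanishes. Then $c_j\to0$ as $j\to\infty$. The first term contributes a strictly positive periodic function to $\kappa$. The second contributes $O(c_j)$, since $\int K_y=1$. Fix $j$ large and multiply $\varphi$ by a constant to get $\kappa\ge1$.

On the support of $\varphi$, the function $\partial_y^2U^0=2e^{-y}\sin(\theta+y)$ has a positive lower bound. So $\alpha^\epsilon=2\epsilon\varphi/\partial_y^2U^\epsilon$, extended by zero, has the required properties.
\end{proof}

\subsection{Halving the distance between two spinning measures}
Let $\bar\kappa=\max\kappa$. Fix smooth functions $\psi,\chi:\R\to[0,1]$ as follows. The function $\psi$ is supported in $[-4,4]$, with $\psi(0)=1$ and $|\psi'|,|\psi''|\le1$. The function $\chi$ is supported in $[-6,6]$ and equals $1$ on $[-5,5]$. For $0<\omega\le1$ and $0<\epsilon\le1/(2\bar\kappa)$, set
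\[
\lambda=\frac{\epsilon\omega^2}8,\qquad N=\Big\lceil\frac4{\epsilon\lambda}\Big\rceil,\qquad\Psi_j=1+\Big(1-\frac jN\Big)\psi\quad(0\le j\le N).
\]
Given $s_0^\pm$ and phases $\theta_1,\dots,\theta_N$, write $y_j=(s_j^--s_0^-)/\omega$ and $\gamma_j=(s_j^+-s_j^-)/\omega$, and define recursively
\begin{gather}
d^-_{j+1}=\lambda\chi(y_j),\qquad d^+_{j+1}=d^-_{j+1}\Big(1+\gamma_j\frac{\Psi_j'(y_j)}{\Psi_j(y_j)}\Big),\label{eq:d}\\
s^\pm_{j+1}=\frac{s_j^\pm-\xi(\theta_{j+1})\,d^\pm_{j+1}}{1+\epsilon\kappa(\theta_{j+1})\,d^\pm_{j+1}}.\label{eq:s}
\end{gather}
The next lemma holds for \emph{every} sequence of phases. This is what will give uniform convergence of the spinning measures.

\begin{Lemma}\label{lem:half}
Suppose that $7\omega\le s_0^-\le1-7\omega$ and $0\le s_0^+-s_0^-\le\omega$. Then, at every step,
\[
|y_j|\le7,\qquad0\le\gamma_j\le\tfrac12\Psi_j(y_j),\qquad0\le d_j^\pm\le\tfrac32\lambda .
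\]
In particular $0\le s_N^+-s_N^-\le\omega/2$.
\end{Lemma}

\begin{proof}
The first two bounds hold for $j=0$, since $\Psi_0(0)=2$. Assume them at step $j$. Write $d^\pm=d_{j+1}^\pm$, $\xi=\xi(\theta_{j+1})$, $\rho=\epsilon\kappa(\theta_{j+1})\in[\epsilon,\frac12]$ and $\Delta=y_{j+1}-y_j$.

By \eqref{eq:d}, $d^-/2\le d^+\le3d^-/2$. Since $|\xi|\le\sqrt2$ and $s_j^-\in[0,1]$, we have $|\Delta|\le2\lambda/\omega\le1$. Also $\Delta=0$ if $|y_j|\ge6$. Thus $|y_{j+1}|\le7$.

From \eqref{eq:s},
\[
\omega\Delta=-d^-(\xi+\rho s^-_{j+1}),\qquad(1+\rho d^+)\,\omega\gamma_{j+1}=\omega\gamma_j-(d^+-d^-)(\xi+\rho s_{j+1}^-).
\]
Inserting \eqref{eq:d} gives the exact identity
\[
(1+\rho d^+)\gamma_{j+1}=\frac{\gamma_j}{\Psi_j(y_j)}\big(\Psi_j(y_j)+\Delta\Psi_j'(y_j)\big).
\]
Its right side is nonnegative. If $|y_j|>5$, it follows that $\gamma_{j+1}\le\gamma_j\le\frac12\le\frac12\Psi_{j+1}(y_{j+1})$. If $|y_j|\le5$, then $\rho d^+\ge\epsilon\lambda/2$, and Taylor's formula gives
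\begin{align*}
\Psi_j(y_j)+\Delta\Psi_j'(y_j)&\le\Psi_{j+1}(y_{j+1})+\frac1N+\frac{\Delta^2}2\\
&\le\Psi_{j+1}(y_{j+1})+\frac{\epsilon\lambda}2\le(1+\rho d^+)\Psi_{j+1}(y_{j+1}).
\end{align*}
This completes the induction. Finally, $\Psi_N\equiv1$.
\end{proof}

\subsection{Proof of Theorem \ref{th:ex}}
We choose first a large number $B$ and then a large integer $n_0$. In Steps 1--4, constants may depend on $a,b,I,T$, but not on $B$ or $n_0$.

\textbf{Step 1: the coefficients.} For $n\ge n_0$, let $\omega_n=2^{-n}$ and $\epsilon_n=2^{-na/b}$. Let $N_n\le33(\epsilon_n\omega_n)^{-2}$ be the corresponding number of steps. Split the integers $k\ge1$ into consecutive blocks of lengths $N_{n_0},N_{n_0+1},\dots$, and let $n(k)$ be the index of the block containing $k$. Set
\[
r_0=1,\qquad r_k=2^{-Bn(k)}r_{k-1},\qquad s_0^-=1/I,\qquad s_0^+=1/I+\omega_{n_0}.
\]
For each $t\in\R$, run \eqref{eq:d}--\eqref{eq:s} block after block. Block $n$ has parameters $(\omega_n,\epsilon_n)$ and starts from the final values of the preceding block. Step $k$ uses the phase $t/r_k^2$. This defines smooth functions $s_k^\pm(t)$ and $d_k^\pm(t)$, and $d_k^\pm$ depends only on the steps before $k$.

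Lemma \ref{lem:half} applies in every block if $n_0$ is large. It shows that $s_k^+$ and $s_k^-$ converge uniformly to one function $s$, with
\begin{equation}\label{eq:conv}
\|s-s_k^\pm\|_\infty\le C\omega_{n(k)},\qquad\|s_k^\pm-1/I\|_\infty\le C\omega_{n_0}.
\end{equation}
Put $\alpha_k(t,x)=\alpha^{\epsilon_{n(k)}}(t/r_k^2,x/r_k)$. These functions have disjoint supports. Define smooth data by
\[
\sigma_1^k=\Big(1+\sum_{j\le k}\alpha_j\Big)^{1/2},\quad\cS_1^{\pm,k}=s_k^\pm,\qquad\sigma_i^k=1,\quad\cS_i^{\pm,k}=\frac{1-s_k^\pm}{I-1}\quad(i\ge2).
\]
Both sequences converge uniformly to the same datum $(\sigma,\cS)$. It has the properties listed at the end of the theorem.

\textbf{Step 2: bounds on the amplitudes.} Set $P_0^\pm=1$ and
\[
D_k^\pm=d_k^\pm P^\pm_{k-1},\qquad P_k^\pm=P_{k-1}^\pm+\epsilon_{n(k)}\kappa(t/r_k^2)D_k^\pm .
\]
Since $\epsilon\lambda N\le5$, each block multiplies $P^\pm$ by at most $e^{8\bar\kappa}$. So $P_k^\pm$ and $D_k^\pm$ are bounded by $2^{Cn(k)}$.

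Let $L_k\ge1$ be the least number that bounds the time derivatives of $s_j^\pm$ and $P_j^\pm$ for all $j\le k$. By the chain rule,
\[
|\dot D_k^\pm|\le2^{Cn(k)}L_{k-1},\qquad L_k\le2^{Cn(k)}(L_{k-1}+r_k^{-2}).
\]
If $B\ge C+1$, induction gives $L_k\le2^{Cn(k)+1}r_k^{-2}$. Enlarging $C$, we obtain
\begin{equation}\label{eq:der}
|\dot s_k^\pm|\le2^{Cn(k)}r_k^{-2},\qquad|\dot D_k^\pm|\le2^{Cn(k)}r_{k-1}^{-2}.
\end{equation}

\textbf{Step 3: approximate solutions.} We omit the sign $\pm$. Define
\begin{align*}
u_1^k(t,x)&=(1-s_0)x+\sum_{j\le k}r_jD_j(t)\,U^{\epsilon_{n(j)}}(t/r_j^2,x/r_j),\\
u_i^k(t,x)&=-s_0x+\sum_{j\le k}r_jD_j(t)\,U^0(t/r_j^2,x/r_j),\qquad i\ge2.
\end{align*}
The function $u^k$ is continuous at $\vx$, because $V(\theta,0)=0$. By \eqref{eq:s}, we have $s_kP_k=s_{k-1}P_{k-1}-\xi(t/r_k^2)D_k$. Induction then gives
\[
\partial_xu_1^k(t,0)=(1-s_k)P_k,\qquad\partial_xu_i^k(t,0)=-s_kP_k\quad(i\ge2).
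\]
Thus $\cK^ku^k=0$ exactly, where $\cK^k$ and $\cL^k$ are the operators of the $k$th datum.

By \eqref{eq:cell}, the $j$th layer leaves only two errors in $\cL^ku^k$. One comes from $\dot D_j$. The other comes from the functions $\alpha_{j'}$ with $j'\ne j$, which are supported where $x$ belongs to $E_j=[0,Cr_{j+1}]\cup[r_{j-1}/C,\infty)$. Therefore, for all $k$ and $t$,
\[
|\cL^ku^k|\le F(x):=\sum_{j\ge1}2^{Cn(j)}e^{-x/r_j}\Big(\frac{r_j}{r_{j-1}^2}+\frac{\mathbf 1_{E_j}(x)}{r_j}\Big).
\]
The integral of the $j$th term is at most
\[
2^{Cn(j)}\Big(\frac{r_j^2}{r_{j-1}^2}+C\frac{r_{j+1}}{r_j}+e^{-r_{j-1}/(Cr_j)}\Big)\le2^{(C'-B)n(j)}.
\]
The $j$th layer itself is uniformly bounded by $2^{(C'-B)n(j)}$. Since $N_n\le2^{Cn}$, a large $B$ gives
\begin{equation}\label{eq:small}
\int_0^\infty F\le\omega_{n_0}^2,\qquad\|u^k-(x^1-s_0x)\|_\infty\le\omega_{n_0}^2 .
\end{equation}

\textbf{Step 4: the two limits differ.} Let $\P^{\pm,k}$ be the law of the spider with datum $(\sigma^k,\cS^{\pm,k})$, started from $(0,\vx)$. Apply \eqref{eq:mp} to $u^{\pm,k}$ and use \eqref{eq:est2} and \eqref{eq:small}. We get
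\[
\big|\E^{\pm,k}[x^1(T)-s_0^\pm x(T)]\big|\le C\omega_{n_0}^2.
\]
With $G=x^1-x/I$, it follows that for every $k$,
\[
\E^{+,k}G(X(T))-\E^{-,k}G(X(T))\ge\omega_{n_0}\E^{+,k}x(T)-C\omega_{n_0}^2\ge c\,\omega_{n_0}>0,
\]
provided $n_0$ is large. The second moments of $x(T)$ are bounded uniformly in $k$. So the same holds, with $c/2$, for a fixed truncation $g$ of $G$. Stability gives (i). Lemma \ref{lem:lim}, applied to each of the two sequences, gives (ii).

\textbf{Step 5: the moduli of continuity.} Constants may now depend on $B$ and $n_0$. Let $k_n$ be the last index of block $n$, and let $\varrho_n=r_{k_n}$. Since $2(a+b)<1$,
\begin{equation}\label{eq:scale}
|\log\varrho_n|\le B\sum_{n_0\le n'\le n}n'N_{n'}\le Cn\,2^{2n(a+b)/b}\le C2^{n/b}.
\end{equation}
For $B$ large we have $\varrho_n\le\min(\omega_n,\epsilon_n)$. By \eqref{eq:der} and Lemma \ref{lem:cell}, the data of index $k_n$ have Lipschitz constants at most $\Lambda_n=\varrho_n^{-3}$. Their spinning measures differ by at most $\omega_n\le C(\log\Lambda_n)^{-b}$. With Step 4, this proves (iii).

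Given a small $r$, choose $n$ with $\varrho_{n+1}^4<r\le\varrho_n^4$. At scale $r$, the data of index $k_n$ oscillate by at most $2\varrho_n$. They differ from $\sigma$ and $\cS$ by at most $C\epsilon_n$ and $C\omega_n$ respectively. By \eqref{eq:scale} at index $n+1$, we have $\epsilon_n\le C|\log r|^{-a}$ and $\omega_n\le C|\log r|^{-b}$. This proves $(\mathbf L_{a,b})$.\qed

\section{Uniqueness in law and comparison above the critical line}\label{s5}

In this section we assume $(\mathbf L_{a,b})$, with $a,b>0$ and $a+b>1/2$.

\subsection{Localization and the vertex measure}\label{s51}
Uniqueness is a local property. On the open rays it is the Stroock--Varadhan theorem. We therefore work near a point $(t_0,\vx)$.

Divide the coordinate on ray $i$ by $\sigma_i(t_0,0)$. This replaces $\cS_i\,dl$ by $\sigma_i(t_0,0)^{-1}\cS_i\,dl$, and after normalizing the spinning measure it preserves our assumptions. So we may suppose that $\sigma_i(t_0,0)=1$.

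Let $\delta>0$ be small, and let $t_0-\delta^2\le t_1<t_2=t_0+\delta^2$. Replace the argument $(t,x)$ of the coefficients by its projection on $[t_1,t_2]\times[0,\delta]$. It suffices to prove uniqueness up to time $t_2$ for this datum when $t_1=t_0-\delta^2$. We allow the other values of $t_1$ because a process started at $t_1$ does not see the earlier coefficients. All constants below are independent of $\delta$ and $t_1$.

Set
\[
\epsilon(r)=|\log(r\wedge\delta)|^{-a},\qquad\omega(r)=|\log(r\wedge\delta)|^{-b},\qquad\epsilon_0=\epsilon(\delta).
\]
At every parabolic scale $r>0$, the oscillations of $\sigma_i$ and $\cS_i$ are now at most $C\epsilon(r)$ and $C\omega(r)$. For small $\delta$ and all $R\ge1$,
\begin{equation}\label{eq:slow}
|\sigma_i^2-1|\le C\epsilon_0\le\tfrac1{20},\qquad\epsilon(Rr)\le R^{1/8}\epsilon(r),\qquad\omega(Rr)\le R^{1/8}\omega(r).
\end{equation}

Let $\varpi$ be the measure on $\cN$ with density $\cS_i(t_1)\sigma_i(t_1,x)^{-2}$ on ray $i$. A \emph{selection} is a Borel map $z\mapsto\P_z\in\cA(t_1,z)$. Write $\mathbf P=\int\P_z\,\varpi(dz)$, and let $\mathbf E$ be the corresponding integral. The \emph{vertex measure} $m$ of the selection equals $\frac12dt$ on $(-\infty,t_1]$ and $\mathbf E[dl(t)]$ on $(t_1,t_2]$. We will show that $m$ does not depend on the selection.

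Fix $\mu=9/20$. By \eqref{eq:slow}, $5/12<\mu\sigma_i^2<1/2$.

\begin{Lemma}\label{lem:apriori}
If $r\le1$, every interval of length $r^2$ has $m$-measure at most $Cr^{7/4}$.
\end{Lemma}

\begin{proof}
It suffices to treat $[t,t+r^2]$ with $t\in[t_1,t_2]$. Let $\tau=t+2r^2-s$ and $\cB(s,y)=\tau^{-3/8}e^{-\mu y^2/\tau}$. Then $\cK\cB=0$ and
\[
\cL\cB=-\cB\Big(\frac{\mu\sigma_i^2-3/8}\tau+\frac{\mu(1-2\mu\sigma_i^2)y^2}{\tau^2}\Big)\le0 .
\]
By optional stopping, the paths that visit $\vx$ during $[t,t+r^2]$ have $\mathbf P$-measure at most $(2r^2)^{3/8}\int\cB(t_1,\cdot)\,d\varpi\le Cr^{3/4}$. Condition at the first such visit and use \eqref{eq:est1}.
\end{proof}

\subsection{Gradient estimates for the caloric extensions}
On $\HH=(-\infty,t_2]\times(0,\infty)$, define
\[
M_i(t,x)=\int K_x(t-s)\,\cS_i(s)\,m(ds).
\]
These are positive solutions of $\partial_tM_i=\frac12\partial_x^2M_i$. By Lemma \ref{lem:apriori}, $M_i\le C(1+x^{-1/4})$. From now on, primes on $m$, $M$ and $q$ refer to a second selection.

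Let $d$ be the hyperbolic distance in the coordinates $(t,x^2)$. The set $\HH$ is geodesically convex. For $p=(t,x)$ and $\tilde p=(s,y)$,
\begin{equation}\label{eq:hyp}
\max\Big(\frac{x^2}{y^2},\frac{y^2}{x^2}\Big)\le e^{d(p,\tilde p)}\le\frac{(t-s)^2+x^4+y^4}{x^2y^2}.
\end{equation}
The quantity $|\nabla f|:=x|\partial_xf|+x^2|\partial_tf|$ bounds the hyperbolic gradient of $f$.

For constants $c,c'\in\R$, put $N_i=cM_i+c'M_i'$ and
\[
N^*(p)=\sup_{\tilde p\in\HH}e^{-d(p,\tilde p)/8}\sum_i|N_i(\tilde p)|.
\]
This is finite by \eqref{eq:hyp}, and $N^*(\tilde p)\le e^{d(p,\tilde p)/8}N^*(p)$. Finally, let $w(t)=(1/\sigma_i(t,0))_{i\in[I]}$.

\begin{Lemma}\label{lem:key}
For every $p=(t,x)\in\HH$,
\[
x\Big|\sum_iw_i(t)\,\partial_xN_i(p)\Big|\le C\epsilon(x)N^*(p).
\]
\end{Lemma}

\begin{proof}
\textbf{Step 1: a test function.} Let $\Phi_i(s,y)$ be the bounded solution of $\cL\Phi=0$ on ray $i$ that vanishes for $s\ge t$ and satisfies $\Phi_i(s,0)=K_x(t-s)$. It is locally $W_4^{1,2}$ up to the boundary \cite[Chapter VII]{Li}.

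To estimate it, rescale parabolically so that $x=1$. Put $\tau=t-s$ and $R=1+y+\sqrt\tau$. The function $\cB=(1+y)\tau^{-5/4}e^{-\mu(1+y)^2/\tau}$ satisfies
\[
\cL\cB=-\cB\Big(\frac{3\mu\sigma_i^2-5/4}\tau+\frac{\mu(1-2\mu\sigma_i^2)(1+y)^2}{\tau^2}\Big)\le0,
\]
and $K_1(\tau)\le C\cB$ at $y=0$. By the maximum principle, $0\le\Phi_i\le C\cB\le CR^{-3/2}$. The boundary datum satisfies $|\partial_\tau K_1|\le CR^{-5}$. The local $W^{1,2}_4$ estimates hold uniformly at all scales, because $\sigma_i$ has small oscillation. They give
\begin{equation}\label{eq:shell}
|\partial_y\Phi_i|\le CR^{-5/2},\qquad\Big(2^{-3j}\iint_{\Sigma_j}|\partial_y^2\Phi_i|^2\Big)^{1/2}\le C2^{-7j/2},
\end{equation}
where $\Sigma_j=\{2^j\le R<2^{j+1}\}$ for $j\ge0$.

\textbf{Step 2: an identity.} Return to the original variables. For $s<t_1$ the coefficients do not depend on time, so
\[
\frac d{ds}\int\Phi(s,\cdot)\,d\varpi=-\frac12\sum_i\cS_i(t_1)\int_0^\infty\partial_y^2\Phi_i\,dy=\frac12\cK\Phi(s).
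\]
The barrier shows that $\int\Phi(s,\cdot)\,d\varpi\to0$ as $s\to-\infty$. If $t>t_1$, we also apply \eqref{eq:mp} to $\Phi$ on $[t_1,t]$ and integrate against $\varpi$. In both cases,
\begin{equation}\label{eq:ren}
\int_{-\infty}^t\cK\Phi(s)\,m(ds)=0 .
\end{equation}

Write $w_i=w_i(t)$ and $G_i=(w_i^2\sigma_i^2-1)\partial_y^2\Phi_i$. The difference $\Phi_i(s,y)-K_{x+w_iy}(t-s)$ vanishes at $y=0$ and for $s\ge t$. The operator $\partial_s+\frac12w_i^{-2}\partial_y^2$ maps it to $-\frac12w_i^{-2}G_i$. Duhamel's formula gives
\[
\partial_y\Phi_i(s,0)=w_i\,\partial_xK_x(t-s)+\iint K_{w_iy}(\tilde s-s)\,G_i(\tilde s,y)\,d\tilde s\,dy .
\]
Insert this in \eqref{eq:ren}, for $m$ and for $m'$. We obtain
\begin{equation}\label{eq:id}
\sum_iw_i\,\partial_xN_i(p)=-\sum_i\iint G_i(s,y)\,N_i(s,w_iy)\,ds\,dy .
\end{equation}

\textbf{Step 3: estimate of the right side.} Rescaling to $x=1$ produces a factor $1/x$. On $\Sigma_j$, the bounds \eqref{eq:slow} and \eqref{eq:hyp} give
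\[
|w_i^2\sigma_i^2-1|\le C2^{j/8}\epsilon(x),\qquad|N_i|\le C2^{j/2}y^{-1/4}N^*(p).
\]
The set $\Sigma_j$ has area of order $2^{3j}$, and the quadratic mean of $y^{-1/4}$ on it is $O(2^{-j/4})$. By Cauchy--Schwarz and \eqref{eq:shell}, its contribution is at most $C\epsilon(x)N^*(p)/x$ times
\[
2^{j(3-\frac72+\frac18+\frac12-\frac14)}=2^{-j/8}.
\]
Summing over $j$ proves the lemma. The same bound, with $N_i=M_i$ or $M_i'$, justifies the use of Fubini's theorem in \eqref{eq:id}.
\end{proof}

We use the $\ell^1$ norm on $\R^I$. Let $w$ be either $(1,\dots,1)$ or one of the vectors $w(t_*)$, and put
\[
M^w=\sum_iw_iM_i,\qquad q^w=\Big(\frac{w_iM_i}{M^w}\Big)_{i\in[I]},\qquad h^w=\frac{M'^{\,w}}{M^w}.
\]
Define $N^w$, $M'^{\,w}$ and $q'^{\,w}$ in the same way. We drop the superscript when $w=(1,\dots,1)$. The vector $q(t,x)$ is the average of the spinning measure at scale $x$, weighted by the expected local time. Set
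\[
\eta=\sup_{\HH}|q-q'|\le2.
\]

\begin{Lemma}\label{lem:grad}
For small $\delta$, at every $(t,x)\in\HH$,
\begin{gather}
|\nabla\log M^w|\le C\epsilon_0,\qquad|q(t,x)-\cS(t)|\le C\omega(x),\label{eq:g1}\\
|\nabla\log h|\le C\epsilon_0\eta,\qquad x\,|\partial_x\log h^w|\le C\big(\epsilon(x)+|w-w(t)|\big)\eta.\label{eq:g2}
\end{gather}
The bounds \eqref{eq:g1} also hold for $M'^{\,w}$ and $q'$.
\end{Lemma}

\begin{proof}
Interior estimates for the heat equation on $[t-x^2,t]\times[x/2,2x]$ give $|\nabla N_i|\le CN^*$. With Lemma \ref{lem:key}, this yields
\begin{equation}\label{eq:Nw}
x|\partial_xN^w|\le C\big(\epsilon(x)+|w-w(t)|\big)N^*\le C\epsilon_0N^*.
\end{equation}
Apply the interior estimate again, this time to $\partial_xN^w$, and use $\partial_tN^w=\frac12\partial_x^2N^w$. We get $|\nabla N^w|\le C\epsilon_0N^*$. Integration along geodesics then gives
\begin{equation}\label{eq:geo}
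e^{-d(p,\tilde p)/8}|N(\tilde p)|\le|N(p)|+C\epsilon_0N^*(p).
\end{equation}
For $N_i=M_i\ge0$, this says that $M^*\le M+C\epsilon_0M^*$. So $M^*\le2M$, and the first bound in \eqref{eq:g1} follows.

For $\tau\ge4^{j-1}x^2$ we have $K_x(\tau)\le e^22^{-j}K_{2^jx}(\tau)$. Split the integral defining $M_i$ into the corresponding ranges and use \eqref{eq:slow}:
\[
|M_i-\cS_i(t)M|(t,x)\le C\omega(x)\sum_{j\ge0}2^{j/8-j}M(t,2^jx)\le C\omega(x)M^*(t,x).
\]
This is the second bound in \eqref{eq:g1}.

Now fix $p$ and take $N_i=M_i'-h^w(p)M_i$. Then $N^w(p)=0$ and $\nabla\log h^w(p)=\nabla N^w(p)/M'^{\,w}(p)$. Moreover
\[
N_i=q_iN+(q_i'-q_i)M'.
\]
This identity gives $\sum_i|N_i|\le|N|+\eta M'$ everywhere. Multiplied by $w_i$ and summed at $p$, it gives $|N(p)|\le C\eta M'(p)$. By \eqref{eq:geo} and $M'^{\,*}\le2M'$,
\[
N^*(p)\le C\eta M'(p)+C\epsilon_0N^*(p).
\]
Thus $N^*(p)\le C\eta M'(p)$. Now \eqref{eq:g2} follows from \eqref{eq:Nw} and from $|\nabla N|\le C\epsilon_0N^*$.
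\end{proof}

\subsection{A square function estimate across scales}
Let
\[
\Gamma(r)=\sup_{t\le t_2}\big|q^{w(t)}-q'^{\,w(t)}\big|(t,r).
\]
A change of weights from $w$ to $\tilde w$ acts on the simplex by a map with Lipschitz constant at most $1+C|w-\tilde w|$. In particular, $\Gamma(r)$ is comparable to $\sup_t|q-q'|(t,r)$. By \eqref{eq:g1}, $\Gamma(r)\le C\omega(r)$.

\begin{Lemma}\label{lem:block}
For $r\le\delta$,
\[
\Gamma(r)\le\big(1+C|\log r|^{-a}\big)\Gamma(r^2)+C\eta\,|\log r|^{\frac12-a-b}.
\]
\end{Lemma}

\begin{proof}
Fix $t_*\le t_2$ and $w=w(t_*)$. Let $Z_u=(t_*-u,Y_u)$ be the diffusion started from $(t_*,r)$ with generator
\[
\cG=-\partial_t+\tfrac12\partial_x^2+(\partial_x\log M'^{\,w})\,\partial_x .
\]
Stop it at the time $\nu$, the minimum of $\sqrt r$ and the exit time of $Y$ from $(r^2,\sqrt r)$. By \eqref{eq:g1}, the drift is at most $1/(4x)$ in absolute value. Hence $\cG\sqrt x\le0$, $\cG x^2\ge\frac12$ and $\cG\log x\le-1/(4x^2)$. Optional stopping gives
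\begin{equation}\label{eq:Z}
\P(Y_\nu\ne r^2)\le r^{1/4}+2r^{1/2},\qquad\E\int_0^\nu Y_u^{-2}\,du\le4|\log r| .
\end{equation}

The stopped path stays within parabolic distance $r^{1/4}$ of $(t_*,0)$. Along it, $\epsilon(x)+|w-w(t)|\le C\epsilon(r)$. By \eqref{eq:g1}, both $q^w$ and $q'^{\,w}$ stay within $C\omega(r)$ of $q^w(Z_0)$. Put
\[
A^2=\E\int_0^\nu|\partial_xq^w|^2(Z_u)\,du,\qquad J^2=\E\int_0^\nu|\partial_x\log h^w|^2(Z_u)\,du .
\]
By \eqref{eq:g2} and \eqref{eq:Z},
\begin{equation}\label{eq:J}
J\le C\eta\,\epsilon(r)|\log r|^{1/2}.
\end{equation}

The components of $q^w$ and $q'^{\,w}$ are ratios of caloric functions, so
\[
\cG q'^{\,w}=0,\qquad\cG q^w=(\partial_x\log h^w)\,\partial_xq^w .
\]
Apply It\^o's formula to $\sum_i(q_i^w-q_i^w(Z_0))^2$. It gives $A^2\le C\omega(r)^2+C\omega(r)AJ$, and hence $A\le C\omega(r)(1+J)$. Applied to $q^w-q'^{\,w}$, it gives
\[
|q^w-q'^{\,w}|(Z_0)\le\E|q^w-q'^{\,w}|(Z_\nu)+AJ .
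\]
We may replace $AJ$ by $C\omega(r)J$ in this inequality. For $J\le1$ this follows from the bound on $A$. For $J>1$ the left side is at most $C\omega(r)$ in any case.

On $\{Y_\nu=r^2\}$, a change of weights bounds $|q^w-q'^{\,w}|(Z_\nu)$ by $(1+C\epsilon(r))\Gamma(r^2)$. On the complement, this quantity is at most $C\eta$. The lemma follows from \eqref{eq:Z} and \eqref{eq:J}.
\end{proof}

\begin{Proposition}\label{prop:m}
If $\delta$ is small enough, then for every $t_1$ all selections have the same vertex measure.
\end{Proposition}

\begin{proof}
Iterate Lemma \ref{lem:block} along $r,r^2,r^4,\dots$. The product of the prefactors is bounded because $a>0$. The errors form a convergent geometric series because $a+b>1/2$. Since $\Gamma(0+)=0$, we obtain
\[
|q-q'|\le C\eta\,|\log\delta|^{\frac12-a-b}\qquad\text{for }x\le\delta .
\]
Put $e_\delta=\epsilon_0+|\log\delta|^{\frac12-a-b}$. We have $h=1$ for $t\le t_1$, and $t_2-t_1\le2\delta^2$. So \eqref{eq:g2} gives $|h-1|\le C\epsilon_0\eta$ on the line $x=\delta$. On this line, therefore, $|M_i'-M_i|\le Ce_\delta\eta M$. Convolution with $K_{x-\delta}$ extends this inequality to $x>\delta$.

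It follows that $\eta\le Ce_\delta\eta$, so $\eta=0$ for small $\delta$. By \eqref{eq:g2}, $h\equiv1$. Letting $x\to0$ gives $m=m'$.
\end{proof}

\subsection{Proof of Theorem \ref{th:un}}
Existence was noted in Section \ref{s3}. We prove uniqueness for the localized datum of Section \ref{s51}. Fix $T\in(t_0-\delta^2,t_2]$ and a smooth $g$ with compact support in $\cN\setminus\{\vx\}$. Let $v$ be the continuous function given by Lemma \ref{lem:lim}, applied to mollifications of the datum.

Take any $t_1\in[t_0-\delta^2,T)$. On each ray, solve $\cL f=0$ with $f(T,\cdot)=g$ and $f(\cdot,\vx)=0$. The solution is in $W_4^{1,2}$ and has Gaussian decay in $x$. For every selection,
\[
\mathbf E\,g(X(T))=\int f(t_1,\cdot)\,d\varpi+\int_{t_1}^T\cK f\,dm .
\]
By Proposition \ref{prop:m}, this number does not depend on the selection. Choose one selection that maximizes $\E\,g(X(T))$ for each $z$, and another that minimizes it. We conclude that, for almost every $z$, all laws in $\cA(t_1,z)$ give the same value. By Lemma \ref{lem:lim}, this value is $v(t_1,z)$.

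The exceptional pairs $(t_1,z)$ thus form a Borel set of measure zero. Let $\P\in\cA(t,z)$ be arbitrary, with $t_0-\delta^2\le t<T$. By \eqref{eq:kry}, for almost every $s\in(t,T)$ the pair $(s,X(s))$ is almost surely not exceptional. Conditioning at such a time gives $\E\,g(X(T))=\E\,v(s,X(s))$. Letting $s\downarrow t$, we get $\E\,g(X(T))=v(t,z)$.

So the one-time marginals of $X$ are unique from every starting point, and hence so is the law of $X$. This determines the law of $(X,l)$, since $l$ is the finite variation part of $x$.\qed

\subsection{Proof of Corollary \ref{cor}}
We use the following consequence of the comparison and characterization theorems of \cite[Section 2.3]{O}. \emph{For controlled coefficients satisfying $(\mathbf A)$, $(\mathbf E)$ and $(\mathbf R)$, every bounded continuous subsolution of the HJB system lies below the value function with the same terminal reward.}

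Take smooth data $(\sigma^n,\cS^n)$ within $1/n$ of $(\sigma,\cS)$. Consider the controlled coefficients $\sigma_i^n+\beta_i$ and $\cS_i^n+\vartheta_i$, where $|\beta_i|,|\vartheta_i|\le1/n$ and $\sum_i\vartheta_i=0$. For large $n$ they satisfy the three assumptions. At every point, the true coefficients are among the controlled ones, so $\underline u$ is a subsolution of the corresponding HJB system. It therefore lies below the value function with terminal reward $\underline u(T,\cdot)$.

By stability and Theorem \ref{th:un}, the laws of $(X,l)$ under nearly optimal rules converge, as $n\to\infty$, to the only element of $\cA(t,z)$. Under this law,
\[
\underline u(t,z,\ell)\le\E\,\underline u\big(T,X(T),\ell+l(T)\big).
\]
The same inequality holds for the subsolution $-\overline u$. Adding the two proves the corollary.\qed

\section{On scattering control and the remaining cases}\label{s6}

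Theorem \ref{th:ex}(iii) is a lower bound inside the class of data considered in \cite{O}. Start from the smooth datum $(\sigma^{(n)},\cS^{-,(n)})$, and allow the controller to change the spinning measure by at most $C(\log\Lambda_n)^{-b}$. The controller can then choose $\cS^{+,(n)}$ and gain a fixed amount, although the control set shrinks to a point. Here $b$ may be any number in $(0,1/2)$. Consequently, no modulus of continuous dependence of the value on the spinning measure, in the uniform norm, can involve only $I$, $T$, $g$ and the constants in $(\mathbf A)$ and $(\mathbf E)$.

The example restricts every extension of the comparison theorem of \cite{O}, since \eqref{eq:sys} is a special case of its system. Theorem \ref{th:un} and Corollary \ref{cor} show that the exponents are optimal for this special case. We have not proved a corresponding positive result for controlled coefficients or for coefficients depending on the local time. On the line $a+b=1/2$, the series in Proposition \ref{prop:m} diverges and the last inequality in \eqref{eq:scale} fails by a factor $n$, so neither argument applies.

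\end{document}
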